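# Agnostically Learning Halfspaces Under Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm that agnostically learns halfspaces over $\mathbb{R}^n$ with *no* assumption on the examples or their labels. For any constant $\epsilon>0$ it comes within an additive $\epsilon$ of the optimal halfspace, using $2^{\tilde O(\sqrt n)}$ examples and time $2^{\tilde O(\sqrt n)}$ times a polynomial in the bit length of an example. Kalai, Klivans, Mansour and Servedio proved this bound for Boolean disjunctions. For halfspaces, the best previous bound we know of is $2^{O(n/\log\log n)}$, for examples in the Boolean cube. The algorithm is $L_1$ regression over features computed from the unlabeled sample.

Additionally, we agnostically learn arbitrary functions of $k$ halfspaces, with exponent $\sqrt n\cdot\mathrm{poly}(k,\log n,1/\epsilon)$. The dependence on $k$ improves exponentially on the best previous algorithm, which required noise-free labels.

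## 1 Introduction

Linear classifiers are routinely fitted to data that no hyperplane separates. A *halfspace* is a function $f(x)=\mathrm{sgn}(w\cdot x-\theta)$ on $\mathbb{R}^n$, and $O(n/\epsilon^2)$ examples suffice to identify one whose error is within $\epsilon$ of the best. Searching for it, however, takes time exponential in $n$. Can one predict as well as the best halfspace in much less time, without assuming anything about the data?

### 1.1 Agnostic Learning.

In the agnostic model of Kearns *et al.* [14], examples $(x,y)$ come from an arbitrary distribution $\mathcal D$ on $\mathbb{R}^n\times\{-1,1\}$. Write $\mathsf{opt}$ for the least error of a concept in a class $\mathcal C$. The learner must output a hypothesis, not necessarily in $\mathcal C$, with error at most $\mathsf{opt}+\epsilon$.

Kalai *et al.* [13] introduced $L_1$ polynomial regression and proved two kinds of results with it. For constant $\epsilon$, it learns all halfspaces in polynomial time if the marginal is uniform or log-concave. It also learns disjunctions under *every* marginal in time $2^{\tilde O(\sqrt n)}$. Their approach cannot give both at once, since uniformly approximating the majority function takes degree $\Omega(n)$ [17]. Under an assumption on refuting random XOR formulas, halfspaces cannot be learned in polynomial time under every marginal [6].

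Some subexponential algorithms have been found since. Diakonikolas *et al.* [7] improved the bound for disjunctions to $2^{\tilde O(n^{1/3})}$. Esfandiari and Hajiaghayi [10] agnostically learn halfspaces, and large compositions of them, in time $2^{O(n/\log\log n)}$; their method uses the discreteness of the Boolean cube. Alman *et al.* [1] learn functions of $k$ halfspaces over $\mathbb{R}^n$ in time $2^{\sqrt n(\log n)^{O(k)}}$, but only from noise-free labels.

### 1.2 Our Main Technique.

We keep $L_1$ regression and let the features depend on the sample. It helps to think of two players who both see the sample. Alice holds a random example, and Bob holds the target $w$. We give a protocol in which they exchange $\tilde O(\sqrt n)$ bits of information, after which the target is close to a low-degree polynomial on Alice's conditional distribution. Bob's messages can be *guessed* without knowing $w$, so repeated simulation of the protocol yields a good set of features. The protocol rests on two observations.

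- A short message from Alice makes her distribution *regular*, meaning that its moment tensors obey certain spectral bounds (Section 3). Under a regular distribution, either $w\cdot x$ is anti-concentrated and a polynomial works, or a very noisy copy of $w$ can be denoised. This handles examples of margin $n^{-O(\log n)}$ (Section 4).

- Over $\mathbb{R}^n$ the margins may spread over unboundedly many scales. Let $H$ be the set of examples whose margin exceeds a threshold. If cheap messages from Alice rarely concentrate her distribution on $H$, then $H$ carries substantial variance in only $\tilde O(\sqrt n)$ directions, which Bob can name (Section 5). He can then locate $w$ down to the threshold, however small it is (Section 6). We choose the threshold at which this condition first fails. Bob waits until Alice's distribution concentrates on the examples at or above that threshold, and only then sends his long message.

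Several ingredients have precedents. Guessing followed by regression is used in [7]. Forster's transform [11] is combined with Gaussian guesses of success probability $2^{-\tilde O(\sqrt n)}$ in [1]. Square-root savings for independent inputs go back to Babai *et al.* [3], and Section 3 is in the spirit of the low-entropy decompositions and reweightings of [9, 4]. The denoiser is a form of Stein's identity, as in the FastICA iteration [12]. We also use random contractions of tensors [16], hard thresholding for robust regression [5], and barycentric spanners [2]. Our hypothesis reruns the algorithm on each query, as in [15].

### 1.3 Our Main Results.

Examples are rational vectors of bit length at most $b$. The weights of the target are unrestricted.

**Theorem 1** *There is an algorithm that, for every distribution $\mathcal D$ on $\mathbb{R}^n\times\{-1,1\}$, agnostically learns halfspaces to error $\mathsf{opt}+\epsilon$ with probability $1-\delta$. It uses*
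$$2^{\sqrt n\cdot\mathrm{poly}(\log n,1/\epsilon)}\cdot\log(2/\delta)$$
*examples. Its running time, and the time to evaluate its hypothesis, are polynomial in this number and $b$.*

A polynomial dependence on $1/\epsilon$ in the exponent is to be expected, because at $\epsilon\approx1/\sqrt n$ the problem contains learning parity with noise [13]. Theorem 1 follows from a statement about unlabeled point sets. Here $c_0>0$ is a small absolute constant and $n$ is sufficiently large.

**Theorem 2** *Let $\epsilon\ge n^{-c_0}$ and $2^{\sqrt n}\le m\le2^n$. Given $x^1,\dots,x^m\in\mathbb{R}^n$, a randomized algorithm outputs at most $D=2^{\sqrt n\cdot\mathrm{poly}(\log n,1/\epsilon)}$ functions on $[m]$ in time $\mathrm{poly}(D,m,b)$. For each halfspace $f$, with probability $1-\epsilon$ their span contains a function $q:[m]\to[-1,1]$ with*
$$\frac1m\sum_{j=1}^m|q(j)-f(x^j)|\le\epsilon .$$

### 1.4 Extensions and Other Applications.

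The approximators of Theorem 2 are bounded, so they can be multiplied.

**Theorem 3** *Theorem 1 holds for arbitrary Boolean functions of $k$ halfspaces, with exponent $\sqrt n\cdot\mathrm{poly}(k,\log n,1/\epsilon)$. With noise-free labels, this class is PAC learnable under every distribution in time $2^{\sqrt n\cdot\mathrm{poly}(k,\log n)}\cdot\mathrm{poly}(b,1/\epsilon,\log\frac1\delta)$.*

For constant $\epsilon$ this is subexponential for $k$ up to a fixed power of $n$. The bound of [1] is subexponential only for $k=O(\log n/\log\log n)$.

## 2 Preliminaries

Until Section 7.2 we work in the setting of Theorem 2. From now on $\tilde O$ and $\tilde\Omega$ hide factors $(\log n/\epsilon)^{O(1)}$, and $c_0$ is small enough that every $\tilde O(\sqrt n)$ quantity below is at most $n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $P_L$ for the orthogonal projection onto $L$. A *density matrix* is a positive semidefinite matrix of trace one.

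After appending a constant coordinate and perturbing the target, we may assume that $f(x^j)=\mathrm{sgn}(w\cdot x^j)$ with every $w\cdot x^j\ne0$. We may also assume that $w$ has bit length $\mathrm{poly}(n,b)$.

### 2.1 Splitting and guessing.

For a distribution $p$ on $[m]$, expectations such as $\mathbf E[xx^T]=\Sigma_p$ are over an index drawn from $p$.

A *split* of $p_0$ is a random distribution $p$, called a *piece*, whose expectation is $p_0$. Its *cost* is $\mathbf E\,\mathrm{KL}(p\|p_0)$. We view a split as a message from Alice: her index $i$ has law $p_0$, and has law $p$ given the message. The costs of successive splits add, by the chain rule.

An object can be *guessed at cost $a$* if a randomized procedure that does not know $w$ produces it with probability at least $e^{-a}$, in time $2^{\tilde O(\sqrt n)}\mathrm{poly}(m,b)$. The costs of successive guesses also add. A parameter with $\mathrm{poly}(n)$ possible values can be guessed at cost $O(\log n)$, and we do this without comment.

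### 2.2 Standard tools.

The first fact is the Cauchy–Schwarz inequality applied to the likelihood ratio.

**Fact 1** *An event of probability $\pi$ under $N(v,\sigma^2I)$ has probability at least $\pi^2e^{-|v|^2/\sigma^2}$ under $N(0,\sigma^2I)$. For several independent vectors the exponents add.*

Diakonikolas *et al.* [8] give a randomized polynomial-time algorithm with the following guarantee. Given a multiset of nonzero points, it finds a subspace, of dimension $r$ say, that contains an $r/n$ fraction of them. It also finds an invertible linear map of this subspace after which those points, rescaled to unit length, have second moment between $I/2r$ and $3I/2r$.

Apply this with $\lceil m^2p_j\rceil$ copies of $x^j$, whiten exactly, and repeat on the remaining points. Each part takes at least a $1/2n$ fraction of the remaining mass, so the index of the part has entropy $O(\log n)$. This gives:

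**Fact 2** *Every distribution on the sample has an efficient split of cost $O(\log n)$ whose pieces are* normalized*: after a linear change of coordinates on their span and a positive rescaling of each point, $\mathbf E[xx^T]=I$ and $|x|^2\le2n$.*

Whenever we change coordinates, we change $w$ so as to preserve the signs of $w\cdot x$.

**Fact 3 ([21])** *(a) For $d_1\times d_2$ matrices $A_k$ and independent standard Gaussians $g_k$,*
$$\Pr\Big[\Big\|\sum g_kA_k\Big\|\ge s\sigma\Big]\le(d_1+d_2)e^{-s^2/2},\qquad\sigma^2=\max\Big(\Big\|\sum A_kA_k^T\Big\|,\Big\|\sum A_k^TA_k\Big\|\Big).$$
*(b) If $|x|^2\le2n$ and $\mathbf E[xx^T]\preceq I$, then $n^2$ samples estimate $\mathbf E[xx^T]$ to operator norm $o(1)$ with probability $1-o(1)$.*

**Fact 4 (Maurey [18])** *Every point in the absolutely convex hull of unit vectors $a^1,\dots,a^N$ is within $1/\sqrt k$ of an average of $k$ vectors from $\{0,\pm a^1,\dots,\pm a^N\}$.*

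We describe numerical subroutines as if they were exact. Linear algebra and semidefinite programs are needed only to $\mathrm{poly}(m,b)$ bits. The Gaussian integrals and strongly convex minimizations of Section 3 are needed only to accuracy $m^{-O(1)}$, which sampling and the ellipsoid method provide in time $\mathrm{poly}(m)$. A procedure with a bound on its expected time is cut off after $m^2$ times that bound. These approximations affect only the constants below.

## 3 Splitting a distribution into regular pieces

Given $p$, vectors $z^j$ and $\tau>0$, let $Y=\sqrt\tau z+G$, where $G$ is an independent standard Gaussian vector. For a function $f$ of the index put
$$e_z(g)=\exp(\sqrt\tau\,g\cdot z-\tau|z|^2/2),\qquad F_f=\mathbf E[fe_z],\qquad F=F_1 .$$
Thus $F$ is the density of $Y$ relative to the standard Gaussian measure. In this section $\int$ is integration against that measure.

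We use two convex functions: the *entropy type* $\Theta(s)=2s\ln s$ and the *quadratic type* $\Theta(s)=s^2-1$. Define
$$N(p,z)=\int\Theta(F)\ge0,\qquad\langle A,B\rangle_*=\frac12\int\Theta''(F)AB .$$
For the entropy type, $\|F_f\|_*^2=\mathbf E[\mathbf E[f|Y]^2]$. For the quadratic type, $\|F_f\|_*^2=\mathbf E[ff'e^{\tau z\cdot z'}]$, where primes denote an independent copy.

A *setting* consists of a type and numbers $\Lambda\ge2^{-n}$, $\alpha\in[1/n,1]$ and $\tau\in[n^{-3},\alpha/300]$. For the quadratic type we require $\alpha=n^{-1/2}$. We call $p$ *regular* for a setting if we have an invertible $T$ and vectors $z^j$ such that:

- **(R1)** $\frac18I\preceq T(\Sigma_p+\Lambda I)T^T\preceq4I$.
- **(R2)** $\mathbf E[zz^T]\preceq4I$ and $\mathrm{Cov}(Tx-z)\preceq(150\tau/\alpha)I$.
- **(R3)** $\|F\|_*^2\le2$, and $\|F_f\|_*^2\le150\tau\,\mathbf E[f^2]$ whenever $\mathbf E f=0$.

**Lemma 5** *Let $|x|^2\le2n$ on the support of $p_0$, and fix $O(\log n)$ settings. There is a split of $p_0$, samplable in expected time $\mathrm{poly}(m)$, whose pieces are regular for all these settings. Its cost is at most*
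$$1+\sum_{\text{settings}}\alpha\ln\det(I+\Sigma_{p_0}/\Lambda).$$

### 3.1 The potential.

For a setting and vectors $a^j$, define
$$\Psi(p,a)=\min_z\big\{\alpha\,\mathbf E|a-z|^2+N(p,z)/\tau\big\}.$$
Taking $z=0$ shows that $0\le\Psi\le\alpha\mathbf E|a|^2$. For vectors $v^j$ let $D_v=\mathbf E[\partial_ve_z]$, the derivative of $F$ when $z$ moves along $v$. Subscripts $k$ denote coordinates.

**Claim 6** *Let $\mathbf Ef=0$. The coefficient of $s^2$ in $N(p(1+sf),z+sv)$ is $\|F_f+D_v\|_*^2+S+\int\Theta'(F)D_{fv}$ for some $S\ge0$. Moreover,*
$$\int\Theta'(F)D_v=2\tau\sum_k\langle F_{z_k},F_{v_k}\rangle_*,\qquad\|D_v\|_*^2\le\tau\sum_k\|F_{v_k}\|_*^2+S.\tag{1}$$

**Proof:** For any function $A$ we have $\int Ae_z=\mathbf E_GA(\sqrt\tau z+G)$. Taylor expansion then gives the coefficient, with
$$S=\tfrac\tau2\mathbf E\big[v^T\nabla^2(\Theta'\circ F)(Y)v\big].$$
It also gives the identity in (1), because $\partial_kF=\sqrt\tau F_{z_k}$.

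For the quadratic type, $S=\tau^2\mathbf E[(v\cdot z')^2e^{\tau z\cdot z'}]$ and
$$\|D_v\|_*^2=\mathbf E\big[\big(\tau\,v\cdot v'+\tau^2(v\cdot z')(v'\cdot z)\big)e^{\tau z\cdot z'}\big].$$
The second term is at most $S$ by Cauchy–Schwarz.

For the entropy type, let $\bar z=\mathbf E[z|Y]$ and $\bar v=\mathbf E[v|Y]$, and let primes denote a conditionally independent copy given $Y$. Since $\nabla^2\ln F=\tau\,\mathrm{Cov}(z|Y)$, we have $S=\tau^2\mathbf E[(v\cdot(z'-\bar z))^2]$. If $q$ is the Lebesgue density of $Y$, then $D_v/F=-\sqrt\tau\,\mathrm{div}(q\bar v)/q$. Two integrations by parts give
$$\|D_v\|_*^2=\tau\,\mathbf E\big[\bar v^T\nabla^2(-\ln q)\bar v+\mathrm{tr}((\nabla\bar v)^2)\big].$$
Here $\nabla^2(-\ln q)\preceq I$ and $\nabla\bar v=\sqrt\tau\,\mathbf E[v(z-\bar z)^T|Y]$. So the first term is at most $\tau\mathbf E|\bar v|^2$. The second equals $\tau^2\mathbf E[(v\cdot(z'-\bar z))(v'\cdot(z-\bar z))]\le S$. ■

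In particular $N$ is convex in $z$. So the minimizer $z$ is unique, and $\Psi$ is convex in $a$, with gradient $2\alpha p_j(a^j-z^j)$ in $a^j$.

The function $\Psi$ is also convex in $p$. To see this, let $p=\theta p'+(1-\theta)p''$, with minimizers $z',z''$ and densities $F',F''$. Let $z^j$ be the conditional mean, given the index $j$, of the mixture of $z'$ and $z''$. By Jensen's inequality this does not increase the distance term. Put $\bar F=\theta F'+(1-\theta)F''$. Since $\Theta'\circ F$ is convex, Jensen's inequality also gives $\int\Theta'(F)(\bar F-F)\ge0$. Hence
$$\int\Theta(F)\le\int\Theta(\bar F)\le\theta\int\Theta(F')+(1-\theta)\int\Theta(F'').$$

Write $z_u=u\cdot z$ for a unit vector $u$. By (1), the minimizer satisfies, for every function $f$,
$$\alpha\,\mathbf E[f(a_u-z_u)]=\langle F_{z_u},F_f\rangle_*.\tag{2}$$
Taking $f=z_u$ shows that $\mathbf E[z_u(a_u-z_u)]\ge0$, and therefore
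$$\mathbf Ez_u^2\le\mathbf Ea_u^2,\qquad0\le\mathbf E[a_u(a_u-z_u)]\le\mathbf Ea_u^2,\qquad\|F_{z_u}\|_*^2\le\tfrac\alpha4\mathbf Ea_u^2.\tag{3}$$
Let $\gamma$ be the maximum of $\|F_f\|_*^2$ subject to $\mathbf Ef=0$ and $\mathbf Ef^2\le1$.

**Claim 7** *Suppose that $\mathbf E[aa^T]\preceq4I$ and that all nonzero $p_j$ are at least $m^{-2}$. If $\gamma\le150\tau$, then (R2) and (R3) hold with $a$ in place of $Tx$. Otherwise, for a maximizer $f$ and $s=m^{-C}$ with $C$ a large constant,*
$$\tfrac12\Psi(p(1+sf),a)+\tfrac12\Psi(p(1-sf),a)\ge\Psi(p,a)+0.9s^2 .$$

**Proof:** For the entropy type $\|F\|_*^2=1$. For the quadratic type $\|F\|_*^2=1+N\le1+4\tau\alpha n\le2$. By (2) and (3), $\mathrm{Var}(a_u-z_u)\le\gamma/\alpha$. This proves the first assertion.

For the second, let $v$ be the derivative at $s=0$ of the minimizer for $p(1+sf)$. By (2) the terms containing $fv$ cancel, so the coefficient of $s^2$ in $\Psi(p(1+sf),a)$ is
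$$h=\alpha\mathbf E|v|^2+\big(\|F_f+D_v\|_*^2+S\big)/\tau .$$
Suppose that $h\le1$. We have $\int g_u(F_f+D_v)=\sqrt\tau\,\mathbf E[fz_u+v_u]$. Also $\int2g_u^2/\Theta''(F)\le1+4\tau\le2$. Cauchy–Schwarz gives $|\mathbf E[fz]+\mathbf Ev|\le\sqrt2$, and so $|\mathbf Ev|\le4$. Separating each $v_k$ into its mean and the rest, (1) yields
$$\|D_v\|_*^2\le2\gamma\tau/\alpha+64\tau+S .$$
Hence
$$\gamma\le2\|F_f+D_v\|_*^2+2\|D_v\|_*^2\le130\tau+4\gamma\tau/\alpha .$$
This contradicts $\gamma>150\tau$, so $h>1$.

It remains to bound the Taylor remainder. For $|sf|\le1/2$ the minimum is $O(n)$. So at the minimizer each $|z^j|$ is $\mathrm{poly}(m)$, and for the quadratic type so is each $e^{\tau z^j\cdot z^l}$. For the entropy type, $\ln F$ and the ratios of derivatives of $F$ to $F$ are bounded by $\mathrm{poly}(m,|g|)$. In both cases the derivatives of the objective of order at most three are $\mathrm{poly}(m)$ at the minimizer. Its Hessian in $z$ is at least $\alpha m^{-2}I$. Implicit differentiation bounds the third derivative of $\Psi$ in $s$ by $\mathrm{poly}(m)$. ■

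### 3.2 Proof of Lemma 5

For each setting keep a matrix $T$, initially $(2\Sigma_{p_0}+2\Lambda I)^{-1/2}$, and the potential
$$W=\Psi(p,Tx)+\alpha\big[\ln\det TT^T-2\,\mathrm{tr}\,T(\Sigma_p+\Lambda I)T^T\big].$$
This is convex in $p$. Let $r$ be the dimension. We always have
$$W\le\alpha[\ln\det TT^T-2\Lambda\,\mathrm{tr}\,TT^T]\le-\alpha r(1+\ln2\Lambda).$$
Initially $W\ge-\alpha[r+\ln\det(2\Sigma_{p_0}+2\Lambda I)]$. So $W$ can rise by at most $\alpha\ln\det(I+\Sigma_{p_0}/\Lambda)$. We repeat the first applicable step from the following list.

1. If $0<p_j<m^{-2}$ for some $j$, split according to whether the index is $j$. All such steps together cost at most $1$, and no potential decreases in expectation.

2. If (R1) fails for some setting, choose a unit vector $u$ with $\sigma=u^TT(\Sigma_p+\Lambda I)T^Tu\notin[\frac18,4]$. If $\sigma<\frac18$, multiply $T$ on the left by $I+uu^T$. By (3) and convexity in $a$, the potential $W$ rises by at least $\alpha(\ln4-6\sigma)$. If $\sigma>4$, multiply by $I-\frac12uu^T$; then $W$ rises by at least $\alpha(\frac32\sigma-\sigma-\ln4)$. Both gains exceed $0.6\alpha$.

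3. If $\gamma>150\tau$ for some setting, replace $p$ by $p(1\pm sf)$ with a random sign, as in Claim 7. This costs at most $0.6s^2$. The sum of the potentials rises by at least $0.9s^2$ in expectation.

The upper bounds on the potentials give the stated cost, and show that the expected number of steps is $\mathrm{poly}(m)$. When no step applies, $p$ is regular by Claim 7. ■

## 4 Examples with a quasi-polynomial margin

We need a one-dimensional lemma, which is proved in Appendix A.

**Lemma 8** *Let $V$ be a real random variable with $\Pr[|V|\le1]\ge\epsilon$, and let $J\ge2$. There is a function $\psi(t)=\mathrm{Re}\sum_{l\le2J+3}c_le^{\mathrm i\xi_lt}$, with $|\xi_l|\le1$ and $\sum|c_l|\le(J/\epsilon)^{O(1)}$, such that $\mathbf E\psi'(V)=1$ and $\mathbf E\psi^{(j)}(V)=0$ for all other $0\le j\le J$.*

The next lemma recovers an unknown vector from the fact that it nearly satisfies an $\epsilon/2$ fraction of some linear equations.

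**Lemma 9** *Let $1\le\lambda\le n$. Let $\tilde x$ be a known random vector with $\tilde\Sigma=\mathbf E[\tilde x\tilde x^T]\preceq9I$ such that, for all $f$ and all $j\ge2$,*
$$\|\mathbf E[f\tilde x^{\otimes j}]\|_F^2\le j!\,\lambda^{j-1}\big(\mathbf Ef^2+\lambda(\mathbf Ef)^2\big).\tag{4}$$
*Let $V=U+v\cdot\tilde x$, where $U$ is a known function of the index and $v$ is unknown. Suppose that $\Pr[|V|\le s]\ge\epsilon/2$ and $\mathbf EV^2\le n^{O(\log n)}s^2$ for a known $s$. Then a vector within $Qs$ of $\tilde\Sigma v$ can be guessed at cost $4\lambda|v|^2/s^2+\tilde O(1)$. Here $Q=\tilde O(1)$ does not depend on $\lambda$.*

**Proof:** Scale so that $s=1$, and take $\psi$ from Lemma 8 with $J=\lceil\log_2n\rceil$. Guess its $O(J)$ parameters to accuracy $n^{-O(\log n)}$. Then all derivatives of the guessed $\psi$ are bounded by one quantity $\tilde O(1)$, and the identities of Lemma 8 hold up to $1/n$.

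Let $\sigma^2=1/4\lambda$. Suppose for now that we are given $g=v+h$ with $h\sim N(0,\sigma^2I)$. Compute
$$A(g)=\mathrm{Re}\sum_lc_l\,\mathbf E\Big[\tilde x\exp\big(\mathrm i\xi_l(U+g\cdot\tilde x)+\xi_l^2\sigma^2|\tilde x|^2/2\big)\Big].$$
Let $\mathrm{He}_j$ be the $j$th Hermite tensor. The Hermite generating function gives
$$A(g)=\sum_{j\ge0}\frac{\sigma^j}{j!}\mathbf E\big[\psi^{(j)}(V)\,\tilde x\,\langle\mathrm{He}_j(h/\sigma),\tilde x^{\otimes j}\rangle\big].$$
Put $f_1=\psi'(V)-1$, and $f_j=\psi^{(j)}(V)$ for $j\ne1$. By orthogonality and (4),
$$\mathbf E_h|A(g)-\tilde\Sigma h|^2=\sum_{j\ge0}\frac{\sigma^{2j}}{j!}\|\mathbf E[f_j\tilde x^{\otimes(j+1)}]\|_F^2\le9\mathbf Ef_0^2+\sum_{j\ge1}2^{-j}\big(\mathbf Ef_j^2+\lambda(\mathbf Ef_j)^2\big).$$
This is $\tilde O(1)$, because $|\mathbf Ef_j|\le1/n$ for $j\le J$, and $2^{-J}\lambda\le1$. So with probability $1/2$, the vector $\tilde\Sigma g-A(g)$ is within $Q=\tilde O(1)$ of $\tilde\Sigma v$. Now draw $g$ from $N(0,\sigma^2I)$ instead, and apply Fact 1. ■

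In our protocols Alice makes splits, and Bob sends objects that can be guessed. When a protocol *stops*, its output is a polynomial of degree $\tilde O(\sqrt n)$ in the current coordinates, bounded by $1$ on the current piece. The coefficients may depend on $w$. The *error* of a run is the absolute difference between this output and $f$ at Alice's example. It is zero if the run does not stop.

**Lemma 10** *Suppose that $|x|\le1$ on the current piece and that $|w|\le K$, where $K=n^{O(\log n)}$ is known. There is a protocol of cost $\tilde O(\sqrt n)$ for each player, during which Bob declares the run to be* partial *or* final*. A partial run has no error. A final run always stops, and has expected error $O(\epsilon)$ given the declaration. The probability that $|w\cdot x|\ge1$ and the protocol does not stop is at most $4/n$.*

**Proof:** Put $Q_1=8(2Q+3)$ and $\eta=\epsilon/10Q_1$. Let $s_0\in[n^{-3},2n^{-3}]$ be a power of two. Alice applies Lemma 5 with the quadratic type, $\Lambda=(s_0/K)^2$ and $\tau=\eta^2\alpha/150$. This costs $\tilde O(\sqrt n)$.

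Replace $x$ by $Tx$ and $w$ by $T^{-T}w$. Put $V=w\cdot x$, $\Sigma=\mathbf E[xx^T]$ and $\Delta=\Lambda TT^T$. Then $\frac18I\preceq\Sigma+\Delta\preceq4I$ and $w^T\Delta w\le s_0^2$. Hence $|\Delta w|\le2s_0$ and $|w|\le4K$.

Let $\tilde x=z+\mathbf E[x-z]$. By (R2), $\mathbf E(x_u-\tilde x_u)^2\le\eta^2$ for all unit $u$, and so $\|\tilde\Sigma-\Sigma\|\le5\eta$. The vector $\tilde x$ is the image of $(z,1)$ under a linear map of norm at most $\sqrt{17}$. Expanding $e^{\tau(z\cdot z'+1)}$ and using (R3), we get
$$\|\mathbf E[f\tilde x^{\otimes j}]\|_F^2\le j!\,(17/\tau)^je^\tau\big(300\tau\mathbf Ef^2+4(\mathbf Ef)^2\big).$$
So (4) holds with $\lambda=O(1/\tau)=\tilde O(\sqrt n)$.

Let $s^*$ be the least power of two with $s^*\ge s_0$ and $\Pr[|V|\le s^*]\ge\epsilon$. We claim that a vector $u$ with $|u-w|\le Q_1s^*$ can be guessed at cost $\tilde O(\sqrt n)$. Start from $u=0$ and halve the error $O(\log^2n)$ times, as follows.

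Suppose that $s\ge s^*$ and that $v=w-u$ has $|v|\le2Q_1s$. Then $V'=u\cdot x+v\cdot\tilde x$ satisfies $\mathbf E(V-V')^2\le\epsilon^2s^2/25$, so $\Pr[|V'|\le2s]\ge\epsilon/2$. By Lemma 9 we can guess, at cost $\tilde O(\sqrt n)$, a vector $a$ within $2Qs$ of $\tilde\Sigma v$. Then $a-\Delta u$ is within $(2Q+3)s$ of $(\Sigma+\Delta)v$. Therefore $u+(\Sigma+\Delta)^{-1}(a-\Delta u)$ is within $Q_1s$ of $w$. This proves the claim.

Bob sends $u$ and $s^*$, and declares the run partial if $s^*=s_0$ and final otherwise. If $|u\cdot x|>Q_1s^*|x|$, Alice announces the sign of $u\cdot x$, and the protocol stops with this correct output. In a partial run nothing else happens. Every example with $|V|\ge1$ and $|x|\le n$ then stops, and $\Pr[|x|>n]\le4/n$.

In a final run, $\Pr[|V|\le s^*/2]<\epsilon$. If she has not stopped, Alice announces whether $|x|>R=\sqrt{4n/\epsilon}$. This has probability at most $\epsilon$, and the output is then $0$. Otherwise $|V|\le2Q_1Rs^*$. By Jackson's theorem, some polynomial in $V$ of degree $O(Q_1R/\epsilon)$ is bounded by $1$ on this range and within $\epsilon$ of $\mathrm{sgn}(V)$ where $|V|\ge s^*/2$. That polynomial is the output. ■

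## 5 Sets that cheap splits rarely expose

In this section and the next, $p_0$ is normalized as in Fact 2. Put $c=\ln^{-11}n$.

Let $t$ range over the powers of two with $1\le t\le\sqrt n$. Let $\mathcal S_t$ be the split of $p_0$ given by Lemma 5 for the entropy-type settings
$$\Lambda\in\{1,2,4,\dots\}\cap[1,4n],\qquad\alpha=\min(1,t\Lambda/n),\qquad\tau=\alpha\ln^{-4}n .$$
Its cost is $O(t\log n)$, since $\ln\det(I+I/\Lambda)\le n/\Lambda$. For a set $H$ of indices define
$$\mathrm{rate}(H)=\sum_t\frac1t\Pr_{p\sim\mathcal S_t}[p(H)>c],\qquad M_H=\mathbf E_{p_0}[1_Hxx^T].$$
The rate measures, per unit of cost, how often a split concentrates on $H$.

**Lemma 11** *Fix a constant $\eta>0$. If $H$ is an unknown set with $\mathrm{rate}(H)\le n^{-1/2}$, then we can guess, at cost $\tilde O(\sqrt n)$, a subspace $L$ of dimension $\tilde O(\sqrt n)$ such that $v^TM_Hv\le\eta|v|^2$ for all $v\perp L$.*

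### 5.1 Finding heavy-tailed directions in a regular piece.

Suppose that $z$ satisfies (R2) and (R3) for the entropy type. Center it, which does not affect (R3). Let $C\preceq4I$ be its covariance and $\kappa$ its fourth cumulant tensor.

**Claim 12** *For some $\lambda=\Theta(1/\tau)$ we have $\mathrm{Var}(z^TAz)\le\lambda\|A\|_F^2$ for all $A$. Moreover, $\kappa$ has operator norm at most $\lambda$ when flattened with one or with two of its indices as rows.*

**Proof:** The dual form of (R3) is $\mathrm{Var}\,\mathbf E[R(Y)|z]\le150\tau\,\mathrm{Var}\,R(Y)$ for all $R$. Since $150\tau\le\frac12$, the left side is at most $300\tau\,\mathbf E\,\mathrm{Var}(R(Y)|z)$. Every polynomial $q(z)$ equals $\mathbf E[R(Y)|z]$ for some polynomial $R$. The Hermite expansion of $R$ in $G$ then gives
$$\mathrm{Var}\,q\le300\sum_{j\ge1}\tau^{1-j}\,\mathbf E\|\nabla^jq\|_F^2/j!.$$
For $q=z^TAz$ this is the first assertion. The bound for two row indices follows from
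$$\kappa[A,B]=\mathrm{Cov}(z^TAz,z^TBz)-2\,\mathrm{tr}(ACBC)\qquad(A,B\text{ symmetric}).$$
For a symmetric 3-tensor $A$ of unit norm, take $q=A[z,z,z]-3A[C,z]$. Then $\nabla q=3A[zz^T-C,\cdot]$, so $\mathbf E|\nabla q|^2=O(1/\tau)$ by the first assertion. The higher derivatives have second moment $O(1)$. Hence $\mathrm{Var}\,q=O(\tau^{-2})$, and $\kappa[u,A]=\mathbf E[z_uq]=O(1/\tau)$ for unit $u$. ■

**Claim 13** *Let $\rho$ be an unknown density matrix, and suppose that $\beta=\mathbf E(z^T\rho z)^2$ exceeds a large constant. For some $\mu=O(\lambda)$ we can guess, at cost $\tilde O(\lambda/\mu)$, a subspace $E$ of dimension $O(\lambda/\mu)$ with $\mathrm{tr}(\rho P_E)=\tilde\Omega(\beta/\mu)$.*

**Proof:** For $v\sim N(0,\rho)$ put $V=v\cdot z$ and $M=\mathbf E[V^2zz^T]$. The quantity $\mathrm{tr}(\rho M)$ is a nonnegative quadratic form in $v$ with mean $\beta$. By the Paley–Zygmund inequality it is at least $\beta/2$ with probability at least $1/12$. By Markov's inequality we can therefore fix $v$ such that
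$$\mathrm{tr}(\rho M)\ge\beta/2,\qquad\mathbf EV^4\le100\beta,\qquad|v|\le10 .$$
The dual of the first assertion of Claim 12 is $\|\mathbf E[fzz^T]\|_F^2\le\lambda\mathbf Ef^2$ for $\mathbf Ef=0$. It gives
$$\|M-\mathbf E[V^2]C\|_F^2\le100\lambda\beta,\qquad\|\kappa[v,a,\cdot,\cdot]\|_F^2\le2\lambda\,a^TMa+O(|a|^2).\tag{5}$$
Also $\|M-\kappa[v,v,\cdot,\cdot]\|=O(1)$. Since $\beta\le16+\lambda$, we have $\|M\|=O(\lambda)$.

Let $\mu$ range over the powers of two from some $\mu_0\in[\beta/100,\beta/50]$ to the first one above $\|M\|$. For each $\mu$, suppose that we are given independent $g_1,g_2\sim N(v,\sigma^2I)$ with $\sigma^2=\mu/(\lambda\ln^2n)$. Put $\hat M=\kappa[g_1,g_2,\cdot,\cdot]$. We claim that with probability $1-1/n$,
$$-\tfrac1{10}(M+\mu I)\preceq\hat M-M\preceq\tfrac1{10}(M+\mu I).\tag{6}$$
To see this, conjugate by $(M+\mu I)^{-1/2}$ and write $g_l=v+\sigma h_l$.

- The constant term has norm $O(1/\mu)$.
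- Each linear term is a Gaussian series with variance parameter $O(\sigma^2\lambda/\mu)$, by (5). By Fact 3 it has norm $o(1)$.
- Given $h_1$, the matrix $\kappa[h_1,h_2,\cdot,\cdot]$ is a Gaussian series. Its variance parameter is the squared norm of $\kappa[h_1,\cdot,\cdot,\cdot]$, flattened with one row index. That flattening is itself a Gaussian series, with variance parameter at most $\lambda^2$ by Claim 12. So the bilinear term has norm $O(\sigma^2\lambda\log n/\mu)=o(1)$.

Assume (6) for all $\mu$, and consider the eigenspace of $\hat M$ for eigenvalues above $\mu$. On it the quadratic form $M$ is at least $0.8\mu$, so by (5) its dimension is $O(\lambda\beta/\mu^2)=O(\lambda/\mu)$. On its orthogonal complement the form $M$ is at most $2\mu$.

Let $E_\mu$ be the sum of these eigenspaces over all levels at least $\mu$. Let $P_\mu$ be the projection onto $E_\mu\cap E_{2\mu}^\perp$. The triangle inequality gives
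$$\sqrt{\beta/2}\le\|M^{1/2}\rho^{1/2}\|_F\le\sqrt{2\mu_0}+\sum_\mu\sqrt{4\mu\,\mathrm{tr}(\rho P_\mu)} .$$
Thus some $\mu$ has $\mathrm{tr}(\rho P_{E_\mu})=\tilde\Omega(\beta/\mu)$, and some fixed $\mu$ has this property with probability $\Omega(1/\log n)$. The space $E_\mu$ depends only on the Gaussian vectors at levels $\mu$ and above. By Fact 1, drawing these with mean zero costs $\tilde O(\lambda/\mu)$. ■

### 5.2 Proof of Lemma 11

We first show how to find part of $L$, at a cost proportional to the part found.

**Claim 14** *Let $\rho$ be an unknown density matrix with $\mathrm{tr}(\rho M_H)\ge\eta/2$. For some $\theta=\tilde\Omega(n^{-1/2})$ we can guess a subspace $E$ with $\mathrm{tr}(\rho P_E)\ge\theta$, whose dimension and cost are $\tilde O(\theta\sqrt n)$.*

**Proof:** Call $j$ *$t$-exposed* if $\Pr[p(H)>c\mid i=j]>1/2$ under $\mathcal S_t$. The $t$-exposed indices have mass at most $2t\cdot\mathrm{rate}(H)\le2t/\sqrt n$.

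Let $H_0$ be the set of $1$-exposed indices in $H$. Let $H_t$ be the set of indices in $H$ that are $2t$-exposed but not $t$-exposed; for the largest $t$ we drop the first condition. These sets cover $H$, and $p_0(H_t)=O(t/\sqrt n)$ for $t\ge1$. One of them, call it $S$, has $\mathrm{tr}(\rho M_S)\ge\eta'=\Omega(1/\log n)$. Put $\delta=p_0(S)$.

Suppose first that $S=H_0$, so that $\delta\le2/\sqrt n$. The points of $S$ with $x^T\rho x\ge\eta'/2\delta$ contribute at least $\eta'/2$, so they have mass at least $\eta'/4n$. We can guess one at cost $O(\log n)$. The line through it works, with $\theta=\eta'/4n\delta$.

Now suppose that $S=H_t$. For $p\sim\mathcal S_t$ put
$$e_p=1[p(H)\le c]\cdot\mathbf E_p[1_S\,x^T\rho x],\qquad b_p=1+\mathrm{tr}(\rho\Sigma_p).$$
Then $\mathbf Ee_p\ge\eta'/2$, $\mathbf Eb_p=2$, $\mathbf E\,p(S)=\delta$ and $e_p\le2n$. So with probability at least $\eta'/8n$,
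$$e_p\ge\frac{\eta'}{12}\Big(b_p+\frac{p(S)}\delta\Big).\tag{7}$$
Guess such a piece by sampling $\mathcal S_t$. Expectations are now under $p$, and $p(S)\le c$.

Let $\Pi_\Lambda$ be the spectral projection of $\Sigma_p$ for $(\Lambda/2,\Lambda]$, or for $[0,1]$ if $\Lambda=1$. These $O(\log n)$ projections sum to $I$. By Cauchy–Schwarz, one of them, $\Pi$, satisfies
$$\mathbf E[1_S\,x^T\Pi\rho\Pi x]=\Omega(e_p/\log^2n).$$
Take $T$ and $z$ for the setting with this $\Lambda$, and put $A=\Pi T^{-1}$. By (R1), $AA^T\preceq16\Lambda\Pi$. Let $\nu=\mathrm{tr}(\rho AA^T)$ and $\rho'=A^T\rho A/\nu$. Since $\Pi x=ATx$ and $\mathbf E[(Tx)(Tx)^T]\preceq4I$, we get
$$\Omega(e_p/\log^2n)\le\nu\le32b_p,\qquad\mathbf E[1_S\,(Tx)^T\rho'(Tx)]=\Omega(\log^{-3}n).$$
Center $z$. Then $Tx$ is the sum of $z$, a constant vector of norm at most $2$, and a centered vector of covariance $O(\log^{-4}n)I$. Since $p(S)\le c$, it follows that $\mathbf E[1_S\,z^T\rho'z]=\Omega(\log^{-3}n)$. By Cauchy–Schwarz,
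$$\beta=\mathbf E(z^T\rho'z)^2=\Omega\big(\log^{-6}n/p(S)\big)=\Omega(\log^5n).$$
If $\alpha$ were $1$, Claim 12 would give $\beta=O(\log^4n)$. So $\alpha=t\Lambda/n$, and $\lambda=\tilde O(n/t\Lambda)$.

Apply Claim 13 to $\rho'$ to get a subspace $E'$, and put $E=AE'$. Since $AP_{E'}A^T\preceq16\Lambda P_E$, inequality (7) gives
$$\mathrm{tr}(\rho P_E)\ge\tilde\Omega\Big(\frac{\nu\beta}{\Lambda\mu}\Big)\ge\tilde\Omega\Big(\frac1{\delta\Lambda\mu}\Big)\ge\tilde\Omega\Big(\frac\lambda{\mu\sqrt n}\Big).$$
The last step uses $\delta=O(t/\sqrt n)$. Take the right side as $\theta$. ■

**Proof of Lemma 11:** Start with $L=\{0\}$, and let $q=\lceil\log_2n\rceil$. Put $X=P_{L^\perp}M_HP_{L^\perp}$. While $\|X\|>\eta$, let $\rho=X^q/\mathrm{tr}X^q$. Then
$$\mathrm{tr}(\rho M_H)\ge(\mathrm{tr}X^q/n)^{1/q}\ge\eta/2,$$
so we may replace $L$ by $L'=L+E$, with $E$ from Claim 14.

Let $B=M_H^{1/2}P_{L^\perp}M_H^{1/2}$, and define $B'$ likewise from $L'$. Then $0\preceq B'\preceq B$. Jensen's inequality on each eigenvector of $B'$ gives $\mathrm{tr}B'^q\le\mathrm{tr}(B^{q-1}B')$. Hence
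$$\mathrm{tr}B'^q\le\mathrm{tr}X^q-\mathrm{tr}(X^qP_{L'})\le(1-\theta)\,\mathrm{tr}X^q .$$
So each step multiplies $\mathrm{tr}X^q=\mathrm{tr}B^q$ by at most $1-\theta$. This quantity starts at most $n$, and exceeds $\eta^q$ before every step. The values of $\theta$ therefore sum to $O(\log n)$, which bounds both the dimension and the cost. ■

## 6 Locating the target at arbitrary precision

In the next lemma $|w|$ may be exponentially large in $b$. Neither the cost nor the accuracy depends on it.

**Lemma 15** *Suppose that $H=\{j:|w\cdot x^j|>1\}$ has $\mathrm{rate}(H)\le n^{-1/2}$, and that $|w|\le2^{\mathrm{poly}(m,b)}$. Then we can guess, at cost $\tilde O(\sqrt n)$, a subspace $U$ of dimension $\tilde O(\sqrt n)$ with $\mathrm{dist}(w,U)\le n^{O(\log n)}$.*

Put $\eta=10^{-6}$, and guess $L$ by Lemma 11 with constant $\eta/2$. Let $d=\dim L$ and $W=L^\perp$. Draw $n^2$ points from $p_0$. For the rest of the section, $\mathbf E$ is the average over these points.

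Call a function $\omega$ from these points to $[0,1]$ *light* if
$$\mathbf E[\omega(v\cdot x)^2]\le\eta|v|^2\quad\text{for all }v\in W .$$
By Fact 3(b), after a linear map of distortion $1+o(1)$ we may assume that $\mathbf E[xx^T]=I$ and that $1_H$ is light. Let $B$ be the set of sampled points outside $H$, and define
$$\|u\|_B^2=\mathbf E[1_B(u\cdot x)^2],\qquad\mathrm{res}(u)^2=\min_{\omega\text{ light}}\mathbf E[(1-\omega)(u\cdot x)^2].$$
The first quantity is unknown to us, while the second is the value of a semidefinite program. We have $\mathrm{res}(u)\le\|u\|_B$ and $\|w\|_B\le1$. For $v\in W$ we have $\|v\|_B^2\ge(1-\eta)|v|^2$.

### 6.1 Robust regression.

**Claim 16** *Given $u_0$, suppose that some $u^*\in u_0+W$ has $\|u^*\|_B\le2$. Then we can find $u\in u_0+W$ with $|u-u^*|\le4$ by solving $O(\log(2+|u_0-u^*|))$ semidefinite programs.*

**Proof:** Iterate $u\leftarrow u-P_W\mathbf E[(1-\omega)(u\cdot x)x]$, where $\omega$ attains $\mathrm{res}(u)$. Let $v=u-u^*\in W$. The new error is $P_W\mathbf E[gx]$, where $g=v\cdot x-(1-\omega)u\cdot x$.

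On $B$ we have $g=\omega\,v\cdot x-(1-\omega)u^*\cdot x$, which contributes at most $\sqrt\eta|v|+2$. On $H$, the $L_2$ norm of $g$ is at most $|v|+\mathrm{res}(u)\le2|v|+2$. Since $1_H$ is light, this part contributes at most $\sqrt\eta(2|v|+2)$. So the new error is at most $|v|/4+2.1$. ■

A small value of $\mathrm{res}(u)$ need not imply a small value of $\|u\|_B$, because $\omega$ may discard points of $B$. A few points of $B$ are enough to rule this out.

**Claim 17** *There are $K=n^{O(\log n)}$ and a set $B_0\subseteq B$ of size $\tilde O(d)$ such that, for every $u$,*
$$\|u\|_B\le K\Big(\mathrm{res}(u)+\max_{j\in B_0}|u\cdot x^j|\Big).$$

**Proof:** Let $\mathcal X$ be the space of functions $V=u\cdot x$ on $B$, with norm $\|\cdot\|_B$. Note that $\max|V|\le n\|V\|_B$. The orthogonal complement in $\mathcal X$ of the image of $W$ has dimension $d'\le d$. Let $\phi_j$ represent evaluation at $j$ on this complement. For $S\subseteq B$ put $\ell(S)=\mathbf E[1_S\|\phi\|_B^2]$, so that $\ell(B)=d'$.

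Suppose that $\frac141_S$ is light, and that $V\in\mathcal X$ has $\|V\|_B\le r$ and $\|1_{B\setminus S}V\|_B\le r/100$. Project the decomposition $V=1_SV+1_{B\setminus S}V$ onto $\mathcal X$. The component of $1_SV$ in the image of $W$ has norm at most $r\sqrt{4\eta/(1-\eta)}$. Hence
$$\|V-\mathbf E[1_SV\phi]\|_B\le r/20,\qquad\mathbf E[1_S|V|\,\|\phi\|_B]\le r\sqrt{\ell(S)}.\tag{8}$$
Let $a\ge1/2$. By Fact 4, all such $V$ with $\ell(S)\le8a$, over all such $S$, are covered by $n^{O(a)}$ balls of radius $r/10$.

Let $k_0=\lceil\log_2n\rceil+4$ and $K=n^{3k_0+2}$. It suffices to choose $B_0$ so that $\max_{B_0}|V|\ge1/K$ whenever $\|u\|_B=1$ and $\mathrm{res}(u)\le1/K$. For such $u$ and $1\le k\le k_0$, put
$$S_k=\{j\in B:|V_j|\ge n^{-3k}\}.$$
Let $\omega$ attain $\mathrm{res}(u)$. Where $\omega<1/2$ we have $|V|\le2n/K<n^{-3k_0}$. So $\frac121_{S_k}$ is light. By (8) with $r=1$,
$$0.9\le\ell(S_1)\le\dots\le\ell(S_{k_0})\le n .$$
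Therefore there are $k<k_0$ and a power of two $a\ge1/2$ with $\ell(S_k)\ge a$ and $\ell(S_{k+1})\le4a$. Group the functions $V$ into classes according to $(k,a)$.

The difference of two members of a class is at most $2n^{-3k-3}$ outside the union of their sets $S_{k+1}$. So for $r\ge200n^{-3k-3}$, the covering bound applies to such differences of norm at most $r$. Thus the members within $r$ of a given member are covered by $n^{O(a)}$ balls of radius $r/5$ centered at members. Iterating, the class contains a net of radius $200n^{-3k-3}$ and size $\exp(O(a\log^3n))$.

Let $B_0$ consist of $\lceil d\ln^4n\rceil$ independent points drawn from the probability measure $\ell/d'$. It misses the set $S_k$ of a given net point with probability at most $\exp(-a\ln^4n)$. By a union bound, some choice of $B_0$ meets all these sets. Then every member of the class satisfies
$$\max_{B_0}|V|\ge n^{-3k}-200n^{-3k-2}\ge1/K .\qquad■$$

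### 6.2 Proof of Lemma 15

Guess $B_0$, at cost $\tilde O(d)$. Let $R=2^{\mathrm{poly}(m,b)}$ be a known bound on $2|w|+10$. Call $u$ *certified* if
$$\mathrm{res}(u)\le6,\qquad\max_{B_0}|u\cdot x|\le6n,\qquad|u|\le R .$$
By Claim 17, a certified vector has $\|u\|_B\le K_1=12nK$.

We maintain vectors $u_1,\dots,u_d$ that form a basis modulo $W$, with $\|u_l\|_B\le K_1$ and $|u_l|\le R$. Start with an orthonormal basis of $W^\perp$. For each $a$ in a grid of spacing $1/dK_1$ on the boundary of $[-2,2]^d$, run Claim 16 from $\sum a_lu_l$. If the result is certified, use it to replace a vector $u_l$ with $|a_l|=2$, and start again. Each replacement doubles the absolute determinant modulo $W$. So there are at most $d\log_2R$ replacements, and the total time is $2^{\tilde O(d)}\mathrm{poly}(m,b)$.

When no replacement is possible, write $w=\sum a_l^*u_l+v$ with $v\in W$. Suppose that $\max|a_l^*|>2$. Scale $w$ down to $w'$, with coefficients $a'$ satisfying $\max|a'_l|=2$, and let $a$ be the nearest grid point. Then
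$$u^*=w'+\sum(a_l-a_l')u_l$$
lies in $\sum a_lu_l+W$. It has $\|u^*\|_B\le2$ and $|u^*|\le|w|+R/K_1$. Claim 16 returns a vector $u$ within $4$ of it. This $u$ has $\|u\|_B\le6$, so it is certified, a contradiction.

Hence $\max|a_l^*|\le2$, and $|v|\le2\|v\|_B\le2(1+2dK_1)$. Output the span $U$ of $u_1,\dots,u_d$. ■

## 7 Agnostically learning halfspaces via $L_1$ regression

### 7.1 The protocol and proof of Theorem 2.

Alice's index is uniform in $[m]$. Let $K_2=n^{O(\log n)}$ be $\sqrt{2n}$ times the distance bound of Lemma 15.

> **The protocol.** Repeat until it stops:
>
> 1. Alice makes the split of Fact 2. Call the normalized piece $p_0$.
> 2. A public coin chooses a power of two $t\le\sqrt n$ with probability proportional to $1/t$. Alice makes the split $\mathcal S_t$. Call the piece $p$.
> 3. Bob scales $w$ so that, with respect to $p_0$,
> $$\mathrm{rate}\{|w\cdot x|>1\}\le n^{-1/2}<\mathrm{rate}\{|w\cdot x|\ge1\}.$$
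> He says whether $p\{|w\cdot x|\ge1\}>c$. If not, the iteration ends.
> 4. Bob sends the subspace $U$ of Lemma 15 for $p_0$, and a sample of $n^4$ points from $p$. He also sends $u\in U$ such that $u\cdot x$ and $P_Uw\cdot x$ divide this sample in the same way into three classes: above $K_2$, below $-K_2$, and *middle*. Let $M=\sum xx^T$ over the middle sample points.
> 5. If $|u\cdot x|>K_2$, Alice announces the sign of $u\cdot x$, and the protocol stops with that output. Otherwise she announces whether $xx^T\preceq M$. If so, the players run Lemma 10 on the vectors $M^{-1/2}x$ and $M^{1/2}w$, inside the range of $M$.

The scaling in Step 3 exists because the rate is monotone, is $0$ on the empty set, and is at least $1$ on the whole support. Call an iteration that reaches Step 4 an *attempt*. Each $t$ has probability at least $1/2t$, so an iteration is an attempt with probability at least $1/(2\sqrt n)$.

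In Step 4, the vectors of $U$ divide the sample in $n^{O(\dim U)}$ ways, which can be listed by linear programming. Bob chooses the sample so that it also has the following two properties. A random sample has them with probability $1-o(1)$.

- The classifications by $u$ and by $P_Uw$ differ on $p$-mass at most $n^{-2}$. This is the VC bound.
- The points that are middle for $P_Uw$ and violate $xx^T\preceq M$ have $p$-mass at most $n^{-2}$. Indeed, such a point has leverage above $1/2$ in $M+xx^T$, and at most $2n$ points of any set have leverage above $1/2$. By exchangeability the expected mass is at most $2n/n^4$.

So Step 4 has cost $\tilde O(\sqrt n)$.

Since $|w\cdot x-P_Uw\cdot x|\le K_2$, the direct output in Step 5 is wrong with probability at most $n^{-2}$. Also $|M^{-1/2}x|\le1$ and $|M^{1/2}w|\le2K_2n^2$, so Lemma 10 applies. An attempt therefore stops with probability at least
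$$c-2n^{-2}-4/n\ge c/2 .$$
The expected number of attempts is thus at most $2/c$, and the expected number of iterations is $O(\sqrt n/c)$. Steps 1–3 have expected cost $O(\log^2n)$ per iteration. It follows that each player's total expected cost is $\tilde O(\sqrt n)$. There is at most one final run of Lemma 10, so the expected error is $O(\epsilon)$.

**Proof of Theorem 2:** Each message of Bob is drawn from its guessing procedure conditioned on success. It depends only on $w$ and the transcript, so the current piece is always the conditional law of Alice's index.

Let $\mathbb P$ be the law of the transcript. Let $p$ be the last piece and $g$ the output, viewed as a function of the index. We have $\mathbf E\ln(mp_i)=\tilde O(\sqrt n)$, and the negative part of $\ln(mp_i)$ has expectation at most $1$. So for some $\Gamma=\tilde O(\sqrt n)$, with probability $1-\epsilon$ both $mp_i\le e^\Gamma$ and Bob's total cost is at most $\Gamma$. Define
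$$X(j)=1[\text{Bob's cost}\le\Gamma]\cdot mp_j\,1[mp_j\le e^\Gamma]\cdot g(j),\qquad\bar q=\mathbf E_{\mathbb P}X .$$
By Bayes' rule, $\bar q(j)$ is the expectation given $i=j$ of the output, set to zero when either bound fails. Thus $|\bar q|\le1$, and $\frac1m\sum_j|\bar q(j)-f(x^j)|=O(\epsilon)$.

Let $\mathbb Q$ be the law of the transcript when Bob is replaced by the unconditioned guessing procedures. We abort when a procedure exceeds its time bound, or after $2\Gamma$ iterations. Since Step 3 costs $\ln2$, this loses no transcript of cost at most $\Gamma$. On those transcripts $d\mathbb P/d\mathbb Q\le e^\Gamma$. So $\bar q$ is the mean under $\mathbb Q$ of the function $X\cdot d\mathbb P/d\mathbb Q$, which is bounded by $e^{2\Gamma}$.

The algorithm samples $O(ne^{4\Gamma}/\epsilon^2)$ transcripts from $\mathbb Q$. For each, it outputs the products of $mp_j1[mp_j\le e^\Gamma]$ with all monomials of degree $\tilde O(\sqrt n)$ in the last coordinates used. Their span contains the empirical average of $X\cdot d\mathbb P/d\mathbb Q$. By Hoeffding's inequality, with probability $1-\epsilon$ this average is within $\epsilon$ of $\bar q$ at every $j$. Divide it by $1+\epsilon$, and adjust $\epsilon$ by a constant factor. ■

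### 7.2 Proof of Theorems 1 and 3.

Theorem 1 is the case $k=1$. If $k/\epsilon$ exceeds a small fixed power of $n$, or if $n$ is bounded, exhaustive empirical risk minimization meets the stated bounds. Otherwise we apply Theorem 2 with accuracy $\epsilon/k$, and use all products of at most $k$ of its functions as features. There are at most $D'=(D+1)^k$ of them.

Let $f=G(f_1,\dots,f_k)$ be the target, and let $q_l$ approximate $f_l$ as in Theorem 2. Extend $G$ multilinearly. Then $q=G(q_1,\dots,q_k)$ lies in the span of the features, and
$$|q|\le1,\qquad|q-f|\le\sum_l|q_l-f_l| .$$
So with probability $1-\epsilon$ the span contains a bounded function within average distance $\epsilon$ of $f$. In the remaining case take $q=0$.

Choose an even $m\ge2^{\sqrt n}$ of order $nD'/\epsilon^2$. The learner stores $m-1$ examples, and designates the first $m/2$ as training examples.

> **The hypothesis**, on input $x$:
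>
> 1. Add $x$ to the stored points, permute them randomly, and compute the features from the unlabeled list.
> 2. Find the function $r$ in their span that minimizes $\sum|r(j)-y^j|$ over the training examples.
> 3. Choose $\theta\in[-1,1]$ to minimize the training error of $\mathrm{sgn}(r-\theta)$, and output its value at $x$.

The training error is at most half the average of $|r-y|$, since a uniformly random $\theta$ achieves this in expectation [13]. Comparing $r$ with $q$ shows that the expected training error is at most $\mathsf{opt}+O(\epsilon)$.

Now let $(x,y)\sim\mathcal D$, and condition on the permuted labeled list and on the features. The training set is then a uniformly random half of the list, and $(x,y)$ is uniform in the other half. Thresholds of functions in the span give at most $m^{D'+2}$ sign patterns. By Hoeffding's inequality for sampling without replacement, with probability $1-\epsilon$ each pattern has errors on the two halves that differ by $O(\epsilon)$. So the expected error of the hypothesis is at most $\mathsf{opt}+O(\epsilon)$.

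Fix the random bits as part of the hypothesis. By Markov's inequality, its error is at most $\mathsf{opt}+O(\epsilon)$ with probability $\Omega(\epsilon)$. Repeat $O(\log(2/\delta)/\epsilon)$ times, select the best hypothesis on fresh examples, and adjust $\epsilon$ by a constant factor. This proves the agnostic statements. The noise-free statement follows by boosting [20] the learner with $\epsilon=1/10$. ■

## 8 Directions for Future Work

The exponent $\sqrt n$ balances the costs of the two players, and we know of no matching lower bound for constant $\epsilon$. Can halfspaces be learned in the time $2^{\tilde O(n^{1/3})}$ known for disjunctions [7]? We have not tried to optimize the power of $1/\epsilon$; the reduction from noisy parity makes $2^{\tilde O(\sqrt n/\epsilon)}$, with only logarithmic factors hidden, a natural goal. Finally, it would be interesting to know whether a simpler data-dependent kernel can replace the features of Theorem 2.

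## A Proof of Lemma 8

Let $\varphi(\xi)=\mathbf Ee^{\mathrm i\xi V}$. It suffices to show that every complex polynomial $P$ of degree at most $J$ satisfies
$$|P'(0)|\le(J/\epsilon)^{O(1)}\max_{|\xi|\le1}|P(\xi)\varphi(\xi)|.\tag{9}$$
Given (9), the Hahn–Banach theorem provides a complex measure $\chi$ on $[-1,1]$, of total variation $(J/\epsilon)^{O(1)}$, for which $\int(\mathrm i\xi)^j\varphi\,d\chi$ is $1$ when $j=1$ and $0$ for the other $j\le J$. By Carathéodory's theorem we may take $\chi$ to have $2J+3$ atoms. Then $\psi(t)=\mathrm{Re}\int e^{\mathrm i\xi t}d\chi$ works.

To prove (9), we show that the set $E=\{\xi\in[-1,1]:|\varphi(\xi)|\ge\epsilon/2\}$ is thick at most scales around $0$. We then argue as in Wiener's criterion [19].

For $r\le1$ let $\Delta_r(\xi)=(1-|\xi|/r)_+$. With $V'$ an independent copy of $V$, put
$$a(r)=\frac1r\int\Delta_r|\varphi|^2=\mathbf E\,\mathrm{sinc}^2\big(r(V-V')/2\big)\in[0.7\epsilon^2,1].$$
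Since $\mathrm{sinc}\,2x=\mathrm{sinc}\,x\cos x$, we have $a(r/2)\ge a(r)$. The Fourier transform of $\Delta_r$ is nonnegative, so translating $\Delta_r$ cannot increase the integral. Hence the measure $|\varphi|^2d\xi$ gives mass at most $2ra(r)$ to any interval of length $r$. It gives mass at least $ra(r)-r\epsilon^2/4\ge ra(r)/2$ to $E\cap[-r,r]$.

Call a scale $r=2^{-k}$ *good* if $a(2^{-l}r)\le2^{l/2}a(r)$ for all $l\ge0$. The bad scales can be covered greedily by disjoint runs of consecutive scales, where across a run of length $l$ the function $a$ grows by more than $2^{l/2}$. So only $O(\log(2/\epsilon))$ scales are bad.

At a good scale, let $\nu$ be the restriction of $|\varphi|^2d\xi$ to $E\cap[-r,r]$, normalized to have mass one. It gives mass at most $4\cdot2^{-l/2}$ to each interval of length $2^{-l}r$. Therefore its Green potential in the disc $|\zeta|\le2r$,
$$u(\zeta)=\int\ln\frac{|4r^2-\zeta\xi|}{2r|\zeta-\xi|}\,d\nu(\xi),$$
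lies between $0$ and an absolute constant $C$. It vanishes on the boundary, is harmonic off $E\cap[-r,r]$, and is at least $\ln(5/4)$ for $|\zeta|\le r$.

Scale $P$ so that $\max_{[-1,1]}|P\varphi|=\epsilon/2$. Then $|P|\le1$ on $E$. Let $h(r)=\max_{|\zeta|\le r}\ln^+|P(\zeta)|$. At a good scale, the maximum principle gives $\ln^+|P|\le h(2r)(1-u/C)$ on the disc of radius $2r$. Thus
$$h(r)\le(1-c_1)\,h(2r)$$
for an absolute constant $c_1>0$.

Since $P$ has degree at most $J$, we always have $h(2r)\le h(r)+J\ln2$. So $h\le J/c_1$ at the first good scale, and $h\le1$ after $O(\log J)$ further good scales. Hence $|P|\le e$ on a disc of radius $(\epsilon/J)^{O(1)}$ about $0$. Cauchy's estimate now gives (9). ■
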